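# Extragradient and Optimistic Gradient Have Polylogarithmic Last-Iterate Rates in Periodic Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a time-invariant $L$-smooth monotone game, the last iterate of the extragradient (EG) algorithm converges at the rate $O(1/\sqrt T)$. In periodic monotone games with a common Nash equilibrium, the last-iterate rates of EG and of the optimistic gradient (OG) algorithm were open. We prove that both are polylogarithmic. For a fixed period and any constant step size $\eta$ in the usual range, the worst-case residual at time $T$ lies, up to constant factors, between
$$(\log T)^{-\log_2(1/\eta L)-12}\qquad\text{and}\qquad(\log T)^{-\log_2(1/\eta L)+1},$$
and it always decays like some negative power of $\log T$. The upper bound allows any closed convex action sets. The lower bound holds already for two-player zero-sum convex-concave games of period two. Thus the last iterate needs $\exp(\epsilon^{-\Theta(1)})$ rounds to guarantee accuracy $\epsilon$, while the best iterate needs $O(\epsilon^{-2})$. The cause lies in the algorithms: when the period is known, an uncoupled algorithm with one gradient per round has the last-iterate rate $O(1/\sqrt T)$.

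## 1 Introduction

This paper studies players who repeatedly choose actions from convex sets while their cost functions change periodically. Each game in the period is monotone, and one action profile is a Nash equilibrium of all of them. The players try to reach it using gradients.

We address the following question: *how fast do the last iterates of the EG and OG algorithms converge in such games, with a constant step size?*

### 1.1 Background

Periodic games separate algorithms that behave alike in time-invariant games. Feng et al. (2023) showed that EG converges in periodic bilinear games, while the past extragradient (PEG) algorithm can diverge. Anonymous (n.d.), the starting point of this work, showed that the reflected gradient (RG) and accelerated reflected gradient (ARG) algorithms can also diverge. That paper also proved an $O(1/\sqrt T)$ best-iterate rate for OG, which, like EG, evaluates the current game twice per round.

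These results single out EG and OG as the algorithms that survive periodic variation. They do not say how good the current action is at a given time in a general monotone game. Anonymous (n.d.) lists the periodic rate of EG as open in its Table 1, and asks for a last-iterate rate for OG in its conclusion.

### 1.2 Related works

#### 1.2.1 Previous research on last-iterate rates

EG is due to Korpelevich (1976). The form of OG used here combines ideas of Popov (1980) and Tseng (2000); see Hsieh et al. (2019). The time-invariant last-iterate rate $\Theta(1/\sqrt T)$ of EG was established by Golowich et al. (2020), Gorbunov et al. (2022) and Cai et al. (2022). Gorbunov et al. also showed that the EG update operator need not be cocoercive. Our lower bound exploits a related ability of EG to separate nearby trajectories.

Anchoring (Halpern (1967)) improves the time-invariant rate to $O(1/T)$, even for uncoupled learners (Cai & Zheng (2023)). Slow last iterates are known for optimistic multiplicative weights (Cai et al. (2024)). The cause there is a lack of forgetfulness near the boundary of the simplex, whereas our games are unconstrained.

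#### 1.2.2 Previous research on time-varying games

Fiez et al. (2021) studied continuous-time learning in periodic zero-sum games. For unconstrained periodic bilinear games, Feng et al. (2023) gave a linear rate for EG whose ratio depends on the matrices. Feng et al. (2024) proved asymptotic convergence of entropic EG on simplices. Chen & Yu (2025), as reported in Anonymous (n.d.), obtained the rate $O(1/\sqrt T)$ for EG in games that converge quickly to a limit. None of these works gives a last-iterate rate that is uniform over periodic monotone games.

We use several known tools. The view of EG as an inexact proximal point method is from Solodov & Svaiter (1999) and Monteiro & Svaiter (2010). Prescribing a trajectory and then interpolating an operator is standard in performance estimation (Ryu et al. (2020)). Lemma 1 is a smoothed finite version of the saddle representation of Krauss (1985). Lemma 2 resembles a bound for cyclic projections in Evron et al. (2023). Section 4 uses a product space in the manner of Pierra (1984).

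### 1.3 Our contributions

- We show that EG and OG have **no polynomial last-iterate rate** in periodic monotone games, for any constant step size in the usual range. Alternating between two zero-sum games with a common equilibrium is enough (Theorem 1).
- We prove a dimension-free polylogarithmic last-iterate rate for both algorithms, with constraints and for every period (Theorem 2). The exponents in the two theorems differ by at most an absolute additive constant.
- We show that, when the period is known, one gradient per round suffices for the last-iterate rate $O(1/\sqrt T)$ (Theorem 3). This follows from a short reduction to a theorem of Cai & Zheng (2023).

**Table 1:** Worst-case last-iterate rates in periodic monotone games with a common Nash equilibrium, for a fixed period and step size.

| Algorithm | Previously | This paper |
|---|---|---|
| PEG, RG, ARG | may diverge | |
| EG | open | $(\log T)^{-\log_2(1/\eta L)+O(1)}$ (Theorems 1, 2) |
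| OG | open; best iterate $O(1/\sqrt T)$ | $(\log T)^{-\log_2(1/\eta L)+O(1)}$ (Theorems 1, 2) |
| Algorithm 3 | | $O(1/\sqrt T)$ (Theorem 3) |

Section 2 gives the model. Sections 3 and 4 state the results with proof sketches, and Section 5 concludes. The appendices contain the complete proofs.

## 2 Preliminaries

### 2.1 Notations

Norms are Euclidean or Hilbert norms. The set $\mathcal Z$ is the product of the players' closed convex action sets, $\Pi$ is the projection onto it, and $N(z)$ is its normal cone at $z$. At time $t=0,1,\dots$, player $i$ has the cost $f_t^{(i)}$, and $F_t(z)=(\nabla_{z^{(i)}}f_t^{(i)}(z))_i$. For a two-player zero-sum game with cost $f(x,y)$, this operator is $(\nabla_xf,-\nabla_yf)$.

### 2.2 Model of periodic games

**Assumption 1.** There are an integer $P\ge1$, a number $L>0$ and a point $z^*\in\mathcal Z$ such that, for every $t$:

1. $F_{t+P}=F_t$;
2. $F_t$ is monotone and $L$-Lipschitz on $\mathcal Z$;
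3. $\langle F_t(z^*),z-z^*\rangle\ge0$ for all $z\in\mathcal Z$.

The initial points lie in $\mathcal Z$, within distance $D$ of $z^*$.

### 2.3 Tangent residual

The tangent residual and the natural residual of the game at time $t$ are
$$r_t^{tan}(z)=\min_{c\in N(z)}\|F_t(z)+c\|,\qquad r_t^{nat}(z)=L\|z-\Pi(z-F_t(z)/L)\|.$$
Since $\Pi$ is nonexpansive, $r_t^{nat}\le r_t^{tan}$ and $r_t^{nat}$ is $3L$-Lipschitz. Without constraints, both equal $\|F_t(z)\|$. To measure one action against every game in the period, we use $R(z)=\max_t r_t^{nat}(z)$.

### 2.4 Learning algorithms in games

**Algorithm 1 (EG).** Given $z_0$, set
$$z_{t+1/2}=\Pi(z_t-\eta F_t(z_t)),\qquad z_{t+1}=\Pi(z_t-\eta F_t(z_{t+1/2})).$$

**Algorithm 2 (OG).** Given $z_0$ and $z_{-1/2}$, which need not be equal, set
$$z_{t+1/2}=\Pi(z_t-\eta F_t(z_{t-1/2})),\qquad z_{t+1}=z_{t+1/2}+\eta F_t(z_{t-1/2})-\eta F_t(z_{t+1/2}).$$

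We write $\lambda=\eta L$ and $w_t=z_{t+1/2}$. We write $\zeta_t$ for the first point at which $F_t$ is evaluated, so $\zeta_t=z_t$ for EG and $\zeta_t=w_{t-1}$ for OG. Without constraints, both algorithms read
$$w_t=z_t-\eta F_t(\zeta_t),\qquad z_{t+1}=z_t-\eta F_t(w_t).\tag{1}$$

## 3 Convergence results of the EG and OG algorithms

### 3.1 Lower bound in games of period two

**Theorem 1.** *For every $\lambda\in(0,1]$ there is $c_\lambda>0$ with the following property. Fix $L,D>0$, an integer $T\ge2$, and either EG or OG with $\eta=\lambda/L$. There are a two-player zero-sum convex-concave game on $\mathbb R^n\times\mathbb R^n$, with $n=O(T)$, and initial points, which satisfy Assumption 1 with $P=2$ and for which*
$$r_T^{tan}(z_{T+1/2})\ \ge\ c_\lambda LD\,(\log_2T)^{-\log_2(1/\lambda)-12}.$$
*For EG the same bound holds at $z_T$.*

*Proof sketch.* We prescribe a trajectory with three components.

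- A *carrier* changes sign in every round. It keeps $\zeta_t$ and $w_t$ apart, so that the game can act differently near these two points. Its amplitude is comparable to the residual.
- A *clock* rotates, and only the second evaluation sees the rotation. The algorithm therefore acts on it like plain gradient descent, which spirals outward. We cancel this with damping, and the damping leaves slack in the monotonicity inequalities.
- A *delay line* stores the future amplitudes of the carrier.

While the carrier emits a pulse of width $W$, the slack lets us load a second pulse into the delay line. The new pulse has width about $\sqrt W$ and a fraction $\Theta(\lambda^2)$ of the energy. After about $\log_2\log T$ such compressions, a pulse of constant width arrives at time $T$.

The full proof is in Section B.

**Remark 1.** The trajectory stays in the interior of the product of two balls of radius $D$, so the theorem also holds with compact action sets. The costs can be taken $C^\infty$: mollify them, subtract a linear function to restore the equilibrium, and use continuity of the first $T+1$ rounds.

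**Remark 2.** Take the direct sum of the games for $T=2^{2^k}$ with distances $2^{-k}D$, for $k\ge1$. This is one fixed game on a Hilbert space. Its residual is at least $c_\lambda LD(\log_2T)^{-\log_2(1/\lambda)-13}$ for infinitely many $T$.

### 3.2 Upper bound in all periodic games

Let $\sigma=\lambda$ for EG and $\sigma=\lambda/(1-\lambda)$ for OG.

**Theorem 2.** *Let Assumption 1 hold, with $0<\lambda<1$ for EG and $0<\lambda<1/2$ for OG. There is $C_\lambda$, depending only on $\lambda$, such that for all $T\ge2$,*
$$r_T^{tan}(z_{T+1/2})+L\|z_T-z_{T+1/2}\|\ \le\ C_\lambda LD\left(\frac{\log 2P}{\log T}\right)^{\log_2(1/\sigma)}.$$
*If also $T\ge P$, then $R(z_{T+1/2})$ is at most $\sqrt P$ times the right-hand side.*

The exponent is positive. It equals $\log_2(1/\lambda)$ for EG and is at least $\log_2(1/\lambda)-1$ for OG.

*Proof sketch.* Call the sum of $\|z_t-w_t\|^2$ over a time window its energy. On the last $N$ periods, we compare the algorithm with the exact proximal point iteration. The energy of the discrepancy is essentially at most $\sigma^2$ times the energy of the window. The exact iteration spends only a small part of its energy in the last $n\ll\sqrt N$ periods. So passing from $N$ periods to about $\sqrt N$ periods multiplies the energy by at most about $\sigma^2$, and this can be repeated about $\log_2\log T$ times.

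The full proof is in Section C.

## 4 Convergence results of an anchored algorithm

Suppose the players know $P$. For $\mathbf x=(x_0,\dots,x_{P-1})\in\mathcal Z^P$ with mean $\bar x$, define
$$V(\mathbf x)_i=F_i(x_i)+L(x_i-\bar x).$$
The next algorithm applies the accelerated optimistic gradient method of Cai & Zheng (2023) to $V$.

**Algorithm 3.** Set $\eta=1/(5L)$ and $\mathbf g_0=0$, and choose $\mathbf x_1\in\mathcal Z^P$. In period $k=1,2,\dots$:

1. set $\mathbf a=\mathbf x_k+(\mathbf x_1-\mathbf x_k)/(k+1)$ and $\mathbf x_{k+1/2}=\Pi_{\mathcal Z^P}(\mathbf a-\eta\mathbf g_{k-1})$;
2. play the $P$ components of $\mathbf x_{k+1/2}$ in order, and form $\mathbf g_k=V(\mathbf x_{k+1/2})$;
3. set $\mathbf x_{k+1}=\Pi_{\mathcal Z^P}(\mathbf a-\eta\mathbf g_k)$.

Each player uses only its own gradient, once per round, at the profile actually played.

**Theorem 3.** *Let Assumption 1 hold and let $\mathcal Z$ have diameter at most $D$. The profile $z_T$ played by Algorithm 3 at any time $T\ge P$ satisfies*
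$$r_T^{tan}(z_T)+R(z_T)=O\big(LDP/\sqrt T\big),$$
*with an absolute constant.*

*Proof sketch.* The residual of $V$ is $O(1/k)$ after $k$ periods. The common equilibrium forces the squared spread of the $P$ components to be of the same order.

The full proof is in Section D.

## 5 Conclusion

Passing from one monotone game to two alternating games with the same equilibrium changes the last-iterate complexity of EG from quadratic in $1/\epsilon$ to exponential in a power of $1/\epsilon$. OG is equally slow in periodic games, although a polynomial rate is attainable there with one gradient per round.

The additive constant in the exponent remains undetermined. Our hard games have growing dimension and no uniform bound on third derivatives. They therefore leave room for faster rates under either restriction, or with step sizes that depend on time.

## References

- Anonymous (n.d.). Similarity and separation of last-iterate convergence between optimism and reflected algorithms in time-varying games. Manuscript.
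- Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, W. Zheng (2024). Fast last-iterate convergence of learning in games requires forgetful algorithms. NeurIPS.
- Y. Cai, A. Oikonomou, W. Zheng (2022). Finite-time last-iterate convergence for learning in multi-player games. NeurIPS.
- Y. Cai, W. Zheng (2023). Doubly optimal no-regret learning in monotone games. ICML; arXiv:2301.13120.
- Chen, Yu (2025). As cited in Anonymous (n.d.).
- I. Evron et al. (2023). Continual learning in linear classification on separable data. ICML.
- Y. Feng, H. Fu, Q. Hu, P. Li, I. Panageas, B. Peng, X. Wang (2023). On the last-iterate convergence in time-varying zero-sum games: extra gradient succeeds where optimism fails. arXiv:2310.02604.
- Y. Feng, P. Li, I. Panageas, X. Wang (2024). Last-iterate convergence separation between extra-gradient and optimism in constrained periodic games. UAI; arXiv:2406.10605.
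- T. Fiez, R. Sim, S. Skoulakis, G. Piliouras, L. Ratliff (2021). Online learning in periodic zero-sum games. arXiv:2111.03377.
- N. Golowich, S. Pattathil, C. Daskalakis, A. Ozdaglar (2020). Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. COLT.
- E. Gorbunov, N. Loizou, G. Gidel (2022). Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. AISTATS.
- B. Halpern (1967). Fixed points of nonexpanding maps. Bull. Amer. Math. Soc.
- Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos (2019). On the convergence of single-call stochastic extra-gradient methods. NeurIPS.
- G. Korpelevich (1976). The extragradient method for finding saddle points and other problems. Matecon.
- E. Krauss (1985). A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions. Nonlinear Anal.
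- R. Monteiro, B. Svaiter (2010). On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. SIAM J. Optim.
- G. Pierra (1984). Decomposition through formalization in a product space. Math. Program.
- L. Popov (1980). A modification of the Arrow–Hurwicz method for search of saddle points. Math. Notes.
- E. Ryu, A. Taylor, C. Bergeling, P. Giselsson (2020). Operator splitting performance estimation. SIAM J. Optim.
- M. Solodov, B. Svaiter (1999). A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal.
- P. Tseng (2000). A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim.

## A Additional lemmas

**Lemma 1.** *Let $\ell>0$, and let finitely many pairs $(x_i,\varphi_i)\in\mathbb R^n\times\mathbb R^n$ satisfy*
$$\langle\varphi_i-\varphi_j,x_i-x_j\rangle\ge\|\varphi_i-\varphi_j\|^2/\ell\quad\text{for all }i,j.\tag{2}$$
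*Then there is a convex-concave $C^1$ function $f$ such that $G=(\nabla_xf,-\nabla_yf)$ is $\ell$-Lipschitz and $G(x_i,x_i)=(\varphi_i,\varphi_i)$ for all $i$.*

*Proof.* Put $q_i=x_i-\varphi_i/\ell$ and $k_{ij}=\frac12\langle\varphi_i+\varphi_j,q_i-q_j\rangle$. The matrix $k$ is antisymmetric, and (2) gives
$$k_{ji}\ge\langle\varphi_i,q_j-q_i\rangle.\tag{3}$$
For a probability vector $\mu$, write $q_\mu=\sum_i\mu_iq_i$. Define
$$f(x,y)=\min_\mu\max_\nu\Big[\mu^\top k\nu+\frac\ell2\|x-q_\mu\|^2-\frac\ell2\|y-q_\nu\|^2\Big].$$
The bracket is convex-concave in $(\mu,\nu)$, so it has a saddle point $(\mu,\nu)$.

For fixed $y$, the function $f(\cdot,y)$ is the Moreau envelope of a closed convex function. It is therefore convex and differentiable, with gradient $G_1=\ell(x-q_\mu)$. In the same way, $-f(x,\cdot)$ is convex with gradient $G_2=\ell(y-q_\nu)$.

The saddle points are characterized by the following inequalities, for all $\mu',\nu'$:
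$$(\mu'-\mu)^\top k\nu\ge\langle G_1,q_{\mu'}-q_\mu\rangle,\qquad-\mu^\top k(\nu'-\nu)\ge\langle G_2,q_{\nu'}-q_\nu\rangle.\tag{4}$$
Write (4) at two points $z$ and $z'$, test each with the saddle point of the other, and add. The terms containing $k$ cancel, leaving
$$\langle G(z)-G(z'),\,z-z'-(G(z)-G(z'))/\ell\rangle\ge0.$$
Hence $G$ is $\ell$-Lipschitz and $f$ is $C^1$.

At $x=y=x_i$, take $\mu$ and $\nu$ to be the $i$-th vertex. Then $G_1=G_2=\varphi_i$, and (4) follows from (3). ∎

**Lemma 2.** *Let $A_t=A_{t+P}$ be monotone operators and let $N$ be even. Suppose that $a_t=y_t-y_{t+1}\in A_t(y_{t+1})$ for $0\le t<NP$. Put $G_i=(a_{iP},\dots,a_{iP+P-1})$ and $X^2=\sum_{i<N}\|G_i\|^2$. Then*
$$\|G_i\|^2\le5X^2\sqrt{P/N}\qquad\text{for }N/2\le i<N.$$

*Proof.* Choose $i_0<N/2$ with $\|G_{i_0}\|^2\le2X^2/N$. Monotonicity gives
$$\|y_{t+1}-y_{t+P+1}\|^2+\|a_t-a_{t+P}\|^2\le\|y_t-y_{t+P}\|^2.$$
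Summing from $t=i_0P$, we obtain
$$\sum_{l=i_0}^{N-2}\|G_{l+1}-G_l\|^2\le\|y_{i_0P}-y_{i_0P+P}\|^2\le P\|G_{i_0}\|^2\le2PX^2/N.$$
By the Cauchy–Schwarz inequality,
$$\|G_i\|^2\le\|G_{i_0}\|^2+\sum_{l=i_0}^{i-1}\|G_{l+1}-G_l\|\big(\|G_{l+1}\|+\|G_l\|\big)\le\frac{2X^2}N+2X^2\sqrt{\frac{2P}N}.$$
This is at most $5X^2\sqrt{P/N}$. ∎

## B Missing proofs of Theorem 1

We first take $\eta=1$ and $L=\lambda$, and rescale at the end. Put
$$\ell=\lambda/2,\qquad\alpha=\lambda/16,\qquad\theta=(\lambda/2^{12})^2.$$
Then $\ell=8\alpha\le1/2$ and $576\,\theta\le\alpha^2/100$.

Let $B\ge4$ be an integer, to be chosen large in terms of $\lambda$ alone, and let $\delta=B^{-1/2}$. In this section $O(\cdot)$ hides absolute constants only. It also denotes a vector whose norm is so bounded.

### B.1 The delay line

Let $W_j=B^{1+2^j}$ for $j\ge0$. Then
$$W_0=B^2,\qquad W_{j+1}\ge4W_j,\qquad W_j^2=BW_{j+1}.$$
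Let $J$ be the least index with $W_J\ge T+1$. If $J\ge1$, then $4^{2^{J-1}}\le W_{J-1}\le T$. So in all cases
$$2^J\le\log_2T.\tag{5}$$

For $0\le j\le J$ and $t\in\mathbb Z$, define energies, pulses and gates by
$$E_j=\theta^{J-j},\qquad\rho_j(t)=\sqrt{E_j/W_j}\;e^{-|t-T|/W_j},\qquad\gamma_j(t)=\begin{cases}e^{-4|t-T|/W_{j+1}},&j<J,\\1,&j=J.\end{cases}$$

Let $\mathcal U$ be the space of square-summable sequences $(u(y))_{y\ge0}$ with entries in $\mathbb R^{J+1}$. Define $u_t\in\mathcal U$ by its coordinates
$$u_t^j(y)=\gamma_j(t)\rho_j(t+y).$$
Put
$$v_t=u_t-u_{t+1},\qquad p_t=\tfrac14u_t(0),\qquad r_t=\|p_t\|,\qquad Ku=\frac1{4B}\sum_{y=0}^{B-1}u(y).$$
An extra index $\infty$ represents the equilibrium. We set $u_\infty$, $v_\infty$, $p_\infty$ and $r_\infty$ to zero, and $|t-\infty|=\infty$.

**Lemma 3.** *Let $t\in\{-1,\dots,T\}$, $t'\in\{-1,\dots,T\}\cup\{\infty\}$ and $h=|t-t'|$.*

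*(a) $\|u_t\|\le2$ and $r_T\ge\theta^{J/2}/(4B)$.*

*(b) $\|K\|\le\delta$, and the vectors $v_t$, $p_{t\pm1}-p_t$ and $Ku_t-p_t$ are $O(\delta r_t)$.*

*(c) $\langle v_t-v_{t'},u_t-u_{t'}\rangle\ge8\|p_t-p_{t'}\|^2-576\,\theta\min\{1,h/B\}\,(r_t^2+r_{t'}^2)$.*

*Proof.* (a) Since $\sum_{n\in\mathbb Z}e^{-2|n|/W}\le1+W$, we have $\sum_s\rho_j(s)^2\le2E_j$. Hence
$$\|u_t^j\|\le\gamma_j(t)\sqrt{2E_j},$$
and $\|u_t\|^2\le2\sum_jE_j\le4$. Also $r_T\ge p_T^0=\sqrt{E_0}/(4B)$.

(b) For $j<J$, the inequality $W_{j+2}\ge4W_{j+1}$ gives $\gamma_{j+1}(t)^2\ge e^{-2|t-T|/W_{j+1}}$. Together with $E_j=\theta E_{j+1}$, this yields
$$\gamma_j(t)E_j/W_{j+1}\le16\,\theta\,(p_t^{j+1})^2\qquad(j<J).\tag{6}$$

When $t$ changes by one, the logarithm of each entry of $u_t^j$ changes by at most $1/W_j+4/W_{j+1}\le2/W_j$. So each entry changes by at most $3/W_j$ times itself. This proves the bound on $p_{t\pm1}-p_t$, and gives
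$$\|v_t^j\|\le3\gamma_j(t)\sqrt{2E_j}/W_j.\tag{7}$$

For $j<J$, use (6), (7) and $W_j^2=BW_{j+1}$ to get $\|v_t^j\|^2\le288\,\theta(p_t^{j+1})^2/B$. For $j=J$, we have $|t-T|\le W_J$, so $(p_t^J)^2\ge e^{-2}/(16W_J)$. Thus $\|v_t^J\|^2\le18/W_J^2=O((p_t^J)^2/B)$. Summing over $j$ gives $v_t=O(\delta r_t)$.

Finally, $\|K\|=\delta/4$. For $y<B$ we have $|\log(u_t^j(y)/u_t^j(0))|\le B/W_j\le1/B$, so $Ku_t-p_t=O(r_t/B)$.

(c) Let $(Su)(y)=u(y+1)$. For every $u\in\mathcal U$,
$$\langle u-Su,u\rangle\ge\tfrac12(\|u\|^2-\|Su\|^2)=\tfrac12\|u(0)\|^2.\tag{8}$$
We have $v_t=u_t-Su_t-\pi_t$, where
$$\pi_t^j(y)=(\gamma_j(t+1)-\gamma_j(t))\,\rho_j(t+1+y),\qquad\pi_\infty=0.$$
Here $\pi_t^J=0$, and $\|\pi_t^j\|\le6\gamma_j(t)\sqrt{2E_j}/W_{j+1}$ for $j<J$.

By (7) and the bound on $\|u_t^j\|$,
$$\|u_t^j-u_{t'}^j\|\le3\sqrt{2E_j}\,\min\{1,h/B\}.$$
Multiplying these bounds and using (6),
$$|\langle\pi_t,u_t-u_{t'}\rangle|\le36\min\{1,h/B\}\sum_{j<J}\frac{\gamma_j(t)E_j}{W_{j+1}}\le576\,\theta\min\{1,h/B\}\,r_t^2.$$
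The same holds for $\pi_{t'}$ with $r_{t'}^2$. Applying (8) to $u_t-u_{t'}$ completes the proof. ∎

### B.2 The trajectory

Let $\mathcal C$ be the space of square-integrable complex functions of $\omega\in[\alpha/2,\alpha]$. We use the uniform probability measure and the real inner product $\operatorname{Re}\int a\bar b$. The clock is
$$c_t(\omega)=\tfrac12r_te^{\mathrm i\omega t},\qquad c_\infty=0.$$

We work in the real Hilbert space $\mathcal U\oplus\mathbb R^{J+1}\oplus\mathcal C$, whose components hold the delay line, the carrier and the clock. Put $s_t=(-1)^t$ and
$$(b,\nu)=(1,1)\ \text{ for EG},\qquad(b,\nu)=\big(1+\ell,\ (1-\alpha)e^{-\mathrm i\omega}\big)\ \text{ for OG}.$$
Define
$$z_t=(u_t,\ s_tp_t,\ c_t),\qquad m_t=\big(v_t-2(1+\ell+b)K^*p_t,\ \ (2+\ell)s_tp_t,\ \ \alpha c_t\big),$$
$$w_t=z_t-m_t,\qquad g_t=z_t-z_{t+1}.$$
As before, $\zeta_t=z_t$ for EG and $\zeta_t=w_{t-1}$ for OG. By (1), the algorithm follows this trajectory provided that
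$$F_t(\zeta_t)=m_t,\qquad F_t(w_t)=g_t\qquad(0\le t\le T).$$

We split off the linear operator
$$\Lambda_t(u,q,c)=\Big(-2s_tK^*q,\ \ 2s_tKu,\ \ -\frac{\mathrm i\sin\omega}{1-\alpha}\,c\Big).$$
It is skew-adjoint and depends only on the parity of $t$. For large $B$ its norm is at most $\ell$. What remains to be interpolated are the pairs
$$\text{type I: }(x,\varphi)=(\zeta_t,\ m_t-\Lambda_t\zeta_t),\qquad\text{type II: }(x,\varphi)=(w_t,\ g_t-\Lambda_tw_t).$$
The pair $(0,0)$ has index $\infty$ and may be regarded as either type.

Write $x=(x_1,x_2,x_3)$ and $\varphi=(\varphi_1,\varphi_2,\varphi_3)$. Substitution and Lemma 3(b) show that, for both types,
$$x_1=u_t+O(\delta r_t),\qquad\varphi_1=v_t-K^*\big(2(1+\ell)p_t+O(\delta r_t)\big).\tag{9}$$
Using also $c_{t\pm1}=e^{\pm\mathrm i\omega}c_t+O(\delta r_t)$, we obtain the other components up to errors $O(\delta r_t)$:

| Type | $x_2$ | $\varphi_2$ | $x_3$ | $\varphi_3$ |
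|---|---|---|---|---|
| I | $b\,s_tp_t$ | $\ell s_tp_t$ | $\nu c_t$ | $\big(\alpha+\frac{\mathrm i\nu\sin\omega}{1-\alpha}\big)c_t$ |
| II | $-(1+\ell)s_tp_t$ | $0$ | $(1-\alpha)c_t$ | $(1-\cos\omega)c_t$ |

### B.3 The interpolation inequality

**Lemma 4.** *If $B$ is large enough in terms of $\lambda$, then for each parity, the pairs with indices $0\le t\le T$ of that parity, together with $(0,0)$, satisfy (2).*

*Proof.* Take two different pairs, with indices $t$ and $t'$. Write $\Delta$ for the difference between their corresponding quantities. Put $h=|t-t'|$, $\Sigma=r_t^2+r_{t'}^2$ and
$$Q_i=\langle\Delta\varphi_i,\Delta x_i\rangle-\|\Delta\varphi_i\|^2/\ell.$$
We must show that $Q_1+Q_2+Q_3\ge0$.

*The delay line.* By (9) and Lemma 3(b), we have $\Delta\varphi_1=O(\delta\sqrt\Sigma)$ and $K\Delta u=\Delta p+O(\delta\sqrt\Sigma)$. Moving $K^*$ across the inner product gives
$$Q_1=\langle\Delta v,\Delta u\rangle-2(1+\ell)\|\Delta p\|^2+O(\delta\Sigma/\ell).$$
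Lemma 3(c) then yields
$$Q_1\ge5\|\Delta p\|^2-\frac{\alpha^2}{100}\min\{1,h/B\}\,\Sigma-O(\delta\Sigma/\ell).\tag{10}$$

Every entry of the table is $O(r_t)$. Hence computing $Q_2$ and $Q_3$ from the table introduces an error $O(\delta\Sigma/\ell)$. We do so below, and restore this error in each total. Since $\omega\le\alpha\le1/16$,
$$|\nu|\le1,\qquad\operatorname{Re}\nu\ge0.93,\qquad\Big|\alpha+\frac{\mathrm i\nu\sin\omega}{1-\alpha}\Big|\le2.1\alpha,\qquad0.12\,\alpha^2\le1-\cos\omega\le\alpha^2/2.$$

*Case 1: different types, with both indices finite.* Let $t$ have type I. The vectors $p_t$ have nonnegative entries and $b\ge1$, so
$$Q_2=\ell(b-1)r_t^2+\ell(1+\ell)\langle p_t,p_{t'}\rangle\ge\frac\ell2(\Sigma-\|\Delta p\|^2)\ge4\alpha\Sigma-\|\Delta p\|^2.$$
Moreover, $\|\Delta x_3\|\le(r_t+r_{t'})/2\le\sqrt{\Sigma/2}$ and $\|\Delta\varphi_3\|\le2.1\alpha\sqrt{\Sigma/2}$. Therefore $Q_3\ge-1.5\alpha\Sigma$. With (10),
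$$Q_1+Q_2+Q_3\ge\big(2\alpha-O(\delta/\ell)\big)\Sigma,$$
which is nonnegative for large $B$.

*Case 2: the same type.* Now $1\le h\le\infty$. For type I we have $Q_2=\ell(b-1)\|\Delta p\|^2\ge0$, and for type II we have $Q_2=0$.

The term $Q_3$ is the integral of $|\Delta c|^2$ against a weight. For type I the weight is at least
$$0.93\alpha-(2.1\alpha)^2/(8\alpha)\ge\alpha^2/10.$$
For type II it is
$$(1-\cos\omega)\Big(1-\alpha-\frac{1-\cos\omega}{\ell}\Big)\ge0.12\,\alpha^2\cdot0.93\ge\alpha^2/10.$$

Let $\kappa_h$ be the positive part of the mean of $\cos(h\omega)$ over $[\alpha/2,\alpha]$, with $\kappa_\infty=0$. Then $\|\Delta c\|^2\ge(1-\kappa_h)\Sigma/4$. With (10),
$$Q_1+Q_2+Q_3\ge\Big[\frac{\alpha^2}{40}(1-\kappa_h)-\frac{\alpha^2}{100}\min\{1,h/B\}-O(\delta/\ell)\Big]\Sigma.$$

Integration gives $\kappa_h\le4/(h\alpha)$. So for $h\ge8/\alpha$, the bracket is at least $\alpha^2/400-O(\delta/\ell)$. For each of the finitely many integers $1\le h<8/\alpha$, we have $\kappa_h<1$, and the last two terms tend to zero as $B\to\infty$.

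Thus a single $B$, depending only on $\lambda$, makes every bracket nonnegative. ∎

### B.4 Final proof

Fix $B$ as above. Restrict to the span of all the vectors $x$, $\varphi$ and $\Lambda_tx$ arising from the pairs. It has dimension $n=O(T)$ and contains the trajectory. Compress $\Lambda_0$ and $\Lambda_1$ to this space. They remain skew-adjoint with norm at most $\ell$, and each acts as before on the points of its own pairs.

Lemmas 1 and 4 give convex-concave functions $\tilde f_0$ and $\tilde f_1$, one for each parity. Define
$$f_t(x,y)=\tilde f_{t\bmod2}(x,y)+\langle x,\Lambda_ty\rangle.$$
The bilinear term contributes $(\Lambda_ty,\Lambda_tx)$ to the operator. Hence $F_t$ is monotone and $\lambda$-Lipschitz, and
$$F_t(0,0)=0,\qquad F_t(\zeta_t,\zeta_t)=(m_t,m_t),\qquad F_t(w_t,w_t)=(g_t,g_t).$$

Start both players at $z_0$, with previous point $w_{-1}$ for OG. By induction, both follow the prescribed trajectory through round $T$.

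We have $\|u_t\|\le2$ and $r_t\le1/2$. So $\|z_t\|$ and $\|w_t\|$ are less than $3$ along the trajectory when $B$ is large, and the initial profiles are within $3\sqrt2$ of the equilibrium. The carrier components give
$$\|g_T\|\ge\|p_T+p_{T+1}\|\ge r_T,\qquad\|m_T\|\ge r_T.$$

Now replace $F_t(z)$ by $(a/\eta)F_t(z/a)$, where $a=D/(3\sqrt2)$ and $\eta=\lambda/L$, and multiply the initial points by $a$. Assumption 1 then holds with the given $L$ and $D$. By Lemma 3(a) and (5), the residuals in the theorem are at least
$$\frac{Dr_T}{3\eta}\ge\frac{LD}{12B}\Big(\frac\lambda{2^{12}}\Big)^J\ge\frac{LD}{12B}(\log_2T)^{-\log_2(1/\lambda)-12}.$$
This proves Theorem 1. ∎

## C Missing proofs of Theorem 2

Let $A_t=\eta F_t+N$. This operator is maximal monotone, and $0\in A_t(z^*)$. Put
$$d_t=z_t-w_t,\qquad\varepsilon_t=\lambda\|w_t-\zeta_t\|.$$
For both algorithms, $d_t-\eta F_t(\zeta_t)\in N(w_t)$ and $\|w_t-z_{t+1}\|\le\varepsilon_t$. Therefore
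$$\eta\,r_t^{tan}(w_t)\le\|d_t\|+\varepsilon_t,\qquad\|w_t-w_{t-1}\|\le\|d_t\|+\varepsilon_{t-1}.\tag{11}$$
For EG, $\varepsilon_t=\lambda\|d_t\|$. For OG, with $\varepsilon_{-1}=2D$,
$$\varepsilon_t\le\lambda(\|d_t\|+\varepsilon_{t-1}).\tag{12}$$

### C.1 Comparison with a proximal step

**Lemma 5.** *For both algorithms, and every $y\in\mathcal Z$ and $a\in A_t(y)$,*
$$\|z_{t+1}-y\|^2\le\|z_t-a-y\|^2-\|d_t-a\|^2+\varepsilon_t^2.$$

*Proof.* Put $g=z_t-z_{t+1}$ and $e=w_t-z_{t+1}$, so that $d_t=g-e$. Expanding the squares gives
$$\|z_{t+1}-y\|^2=\|z_t-a-y\|^2-\|d_t-a\|^2+\|e\|^2-2\langle g-a,w_t-y\rangle.\tag{13}$$

For OG, $g\in A_t(w_t)$, so the inner product is nonnegative. Since $\|e\|\le\varepsilon_t$, the claim follows.

For EG, let $n_1=d_t-\eta F_t(z_t)\in N(w_t)$ and $n_2=g-\eta F_t(w_t)\in N(z_{t+1})$. Then
$$\langle\eta F_t(w_t)-a,w_t-y\rangle\ge0,\qquad\langle n_2,z_{t+1}-y\rangle\ge0,\qquad\langle n_1,e\rangle\ge0.$$
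Consequently,
$$\langle g-a,w_t-y\rangle\ge\langle n_2,e\rangle\ge\langle n_2-n_1,e\rangle\ge\|e\|^2-\varepsilon_t\|e\|.$$
The last two terms of (13) thus sum to at most $2\varepsilon_t\|e\|-\|e\|^2\le\varepsilon_t^2$. ∎

Let $S_{all}$ and $E_{all}$ be the Euclidean norms of $(d_t)_{0\le t\le T}$ and $(\varepsilon_t)_{0\le t\le T}$. Summing Lemma 5 with $(y,a)=(z^*,0)$ gives $S_{all}\le D+E_{all}$. For both algorithms, $E_{all}\le\sigma(S_{all}+2D)$; for OG this follows from (12). Since $\sigma<1$,
$$\max\{S_{all},E_{all}\}\le5D/(1-\sigma).\tag{14}$$

### C.2 Contraction between time scales

Let $S(n)$ and $E(n)$ be the Euclidean norms of $(d_t)$ and $(\varepsilon_t)$ over the window $T-nP<t\le T$. Put
$$M(n)=\max\{\sigma S(n),E(n)\}.$$

**Lemma 6.** *Let $N$ be even, with $4n\le N$ and $NP\le T$. Put $\tau^2=10\,n\sqrt{P/N}$. Then*
$$M(n)\le(\sigma+2\tau+2^{-n})\,M(N).$$

*Proof.* Let $s=T+1-NP$. Define
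$$y_s=z_s,\qquad y_{t+1}=(I+A_t)^{-1}y_t,\qquad a_t=y_t-y_{t+1}\in A_t(y_{t+1}).$$
Apply Lemma 5 with $(y,a)=(y_{t+1},a_t)$. The inequalities telescope to
$$\sum_{t=s}^T\|d_t-a_t\|^2\le E(N)^2.$$
Hence the norm $X$ of $(a_t)_{s\le t\le T}$ is at most $S(N)+E(N)$. By Lemma 2, the norm of $(a_t)$ over the last $2n$ periods is at most $\tau X$. So $S(2n)\le E(N)+\tau X$, and
$$\sigma S(2n)\le(\sigma+2\tau)M(N).\tag{15}$$

For EG, $E(n)=\sigma S(n)$. For OG, iterate (12) $nP$ times and apply the triangle inequality. Since $\sum_{i\ge1}\lambda^i=\sigma$, this gives
$$E(n)\le\sigma S(2n)+\lambda^{nP}E(2n).$$
In both cases $M(n)\le\sigma S(2n)+2^{-n}M(N)$. Combining this with (15) proves the lemma. ∎

### C.3 Final proof

Suppose first that $T\ge64P$. Define $n_0=4$ and $n_{j+1}=16^jPn_j^2$, so that
$$n_j=\frac{(64P)^{2^j}}{16^{j+1}P}.$$
Let $J$ be the largest integer with $(64P)^{2^J}\le T$. For $j<J$, Lemma 6 applies to $(n,N)=(n_j,n_{j+1})$ with $\tau=\sqrt{10}\cdot2^{-j}$. It gives
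$$M(n_j)\le(\sigma+8\cdot2^{-j})\,M(n_{j+1}).$$
Multiply these inequalities, and use (14) and $2^{J+1}>\log T/\log(64P)$. We obtain
$$M(4)\le\sigma^Je^{16/\sigma}\frac{5D}{1-\sigma}\le\frac{5e^{16/\sigma}}{1-\sigma}\,D\Big(\frac{2\log64P}{\log T}\Big)^{\log_2(1/\sigma)}.$$
Since $\|d_T\|+\varepsilon_T\le2M(4)/\sigma$ and $\log64P\le6\log2P$, the first claim follows from (11).

For $T-P<t\le T$, (11) also gives
$$\|w_T-w_t\|\le\sqrt P\,(S(1)+E(1)),\qquad r_t^{tan}(w_t)\le(S(1)+E(1))/\eta.$$
The inequality $r_t^{nat}(w_T)\le r_t^{tan}(w_t)+3L\|w_T-w_t\|$ now proves the second claim.

If $2\le T<64P$, then $\log2P/\log T\ge1/6$. Both claims follow in the same way from (11) and (14). ∎

## D Missing proofs of Theorem 3

We use Theorem 2 of Cai & Zheng (2023). It concerns a time-invariant game with a monotone $L'$-Lipschitz operator on a compact convex action set of diameter at most $D'$. It states that the iteration in Algorithm 3, with a constant step size $\eta\le1/(\sqrt6L')$, satisfies
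$$r^{tan}(\mathbf x_{k+1/2})\le\frac{55D'}{\eta k}\qquad\text{for all }k\ge2.$$

The operator $V$ belongs to the game on $\mathcal Z^P$ in which player $j$ pays
$$\sum_if_i^{(j)}(x_i)+\frac L2\sum_i\|x_i^{(j)}-\bar x^{(j)}\|^2.$$
It is monotone and $2L$-Lipschitz, and $\mathcal Z^P$ has diameter at most $D\sqrt P$.

Time $T\ge P$ lies in period $k=\lfloor T/P\rfloor+1\ge2$. Write $\mathbf x=\mathbf x_{k+1/2}$. By the cited theorem, there are $c_i\in N(x_i)$ such that the vector $\mathbf h$ with components $h_i=F_i(x_i)+c_i+L(x_i-\bar x)$ satisfies
$$\|\mathbf h\|\le275\,LD\sqrt P/k.$$

Assumption 1 gives $\langle F_i(x_i)+c_i,x_i-z^*\rangle\ge0$. Therefore
$$L\sum_i\|x_i-\bar x\|^2\le\sum_i\langle h_i,x_i-z^*\rangle\le275\,LD^2P/k.$$
It follows that, for all $i$ and $i'$,
$$r_i^{tan}(x_i)\le\|h_i\|+L\|x_i-\bar x\|=O\big(LD\sqrt{P/k}\big),$$
$$r_{i'}^{nat}(x_i)\le r_{i'}^{tan}(x_{i'})+3L\|x_i-x_{i'}\|=O\big(LD\sqrt{P/k}\big).$$
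Take $i=T\bmod P$, so that $z_T=x_i$, and use $k\ge T/P$. ∎
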